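# Asymptotically tight exponents for linearizing the availability constraint in VNF placement

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many linear inequalities are needed to express the availability requirement of a chain of $p$ Virtual Network Functions replicated over $n$ nodes. The formulation of Colares, Benhamiche, Carlinet and Perrot uses up to $2^{np}$. We prove that this exponent is asymptotically optimal. For every fixed requirement in $[0.99,1)$, there are instances with node availabilities in $[0.9,0.99]$ on which any formulation in the assignment variables needs $2^{(1-o(1))np}$ inequalities, as $n,p\to\infty$ with $p\le 2^n$. With $r=o(p)$ continuous auxiliary variables, the worst-case exponent becomes $(1+o(1))np/(r+1)$.

We also consider formulations that may accept availability $B^\alpha$ in place of the required $B\in[0.9,1)$. For $\log p\ll\alpha\ll p/\log p$ and $n\gg\log(p/(1-B))$, their smallest worst-case size is $\exp((1/e+o(1))p/\alpha)$. On identical nodes, a subfamily of the known Chain Cover inequalities attains this bound.

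## KEYWORDS

Network reliability, integer programming, relaxation complexity, valid inequalities

## 1 INTRODUCTION

In a virtualized network, a service is delivered by a sequence of Virtual Network Functions (VNFs) called a Service Function Chain (SFC). Since the hosting nodes may fail, each VNF is replicated until the chain reaches an agreed availability. The resulting constraint is non-linear, and must be rewritten before an integer linear programming solver can handle it.

In [6], availability requirements are met by an online mapping algorithm, while [3] treats services requesting a single VNF. In [4], Colares, Benhamiche, Carlinet and Perrot give an exact linear formulation for whole chains, which excludes the unfeasible assignments one at a time. They note that it has exponential size, and reinforce it with several families of valid inequalities. One of these, the Section Failure inequalities, expresses the requirement of a one-VNF chain in a single row. This raises the question of whether better inequalities could yield a small formulation for longer chains.

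The least number of inequalities that define a subset of $\{0,1\}^d$ is studied in [10], where parity is shown to need $2^{d-1}$. In [8], monotone sets needing $2^{(1-o(1))d}$ inequalities are shown to exist. In [12], hiding sets give exponential bounds for connectivity and other constraints, tight up to a constant factor in the exponent. In [9], a separable convex constraint is shown to need $2^d$ outer-approximation cuts, but these cuts must be valid for the whole continuous region. To our knowledge, no lower bound was known for the availability constraint. With enough additional variables, small formulations do exist (see [7] for identical components and [12] for a general construction).

In this paper, we show that the formulation of [4] has an asymptotically optimal exponent in the worst case, even when compared with arbitrary inequalities that are valid only for the integer solutions. We also determine how much is saved by continuous auxiliary variables, and by tolerating a loss of availability, in the parameter ranges given in the abstract. Section 2 defines the setting and Section 3 treats exact formulations. Auxiliary variables are considered in Section 4 and approximate formulations in Section 5.

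## 2 PROBLEM DEFINITION

Let $V=\{1,\dots,n\}$ be a set of nodes with availabilities $a_v\in(0,1)$. Consider one SFC with sections $I=\{1,\dots,p\}$, one for each VNF, and a required availability $B\in(0,1)$. An *assignment* is a vector $x\in\{0,1\}^{V\times I}$, where $x_{vi}=1$ if section $i$ uses node $v$. Following [4], its availability is

$$A(x)=\prod_{i\in I}\Big(1-\prod_{v\in V}(1-a_vx_{vi})\Big).$$

Let $X=\{x: A(x)\ge B\}$ be the set of feasible assignments. Adding a node to a section preserves feasibility.

A *linearization* is a system of linear inequalities in $x$ whose set of binary solutions is $X$. Its *size* is its number of inequalities. As in [10], the minimum size is denoted by $\operatorname{ind}(X)$. The linearization of [4] is

$$\sum_{(v,i):\,\bar x_{vi}=0}x_{vi}\ge1\qquad\forall \bar x\in\{0,1\}^{V\times I}\setminus X,\tag{1}$$

so $\operatorname{ind}(X)\le2^{np}$.

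The full model of [4] also has capacities and placement variables $y$. With one SFC and large capacities, substituting $y=x$ in any formulation in $(x,y)$ gives a linearization. Our lower bounds therefore apply to the full model.

Throughout, $\log$ is in base 2. Define

$$w_v=-\ln(1-a_v),\qquad L_i(x)=\sum_{v\in V}w_vx_{vi},\qquad f(L)=-\ln(1-e^{-L}),$$

with $f(0)=\infty$. On $(0,\infty)$, the function $f$ is decreasing, convex and equal to its own inverse. Writing $W=-\ln B$, an assignment is feasible if and only if

$$F(x):=\sum_{i\in I}f(L_i(x))\le W.$$

For an integer $h\ge1$, let $\rho=10^{-h}$ and $J_h=[h\ln10,\ h\ln10+\frac12]$. On $J_h$ we have $\rho/2\le e^{-L}\le\rho$, and hence

$$\rho/2\le f\le2\rho,\qquad \rho/2\le-f'\le2\rho,\qquad f''\ge\rho/2.\tag{2}$$

In the manner of Behrend [2], we shall select a thin level set of $F$ containing many assignments.

**Remark 1.** *Let $\Omega$ be a set of assignments whose values $L_i(x)$ all lie in $J_h$. Let $M\ge3$ be an integer and $\theta=\rho/M$. There is $W\in(0,2p\rho)$ such that*

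$$H=\{x\in\Omega: W<F(x)\le W+\theta\}$$

*has at least $|\Omega|/(2pM)$ elements. Indeed, by (2), the intervals $(k\theta,(k+1)\theta]$ with $1\le k<2pM$ cover $F(\Omega)$.*

For the requirement $B=e^{-W}$, every point of $H$ is unfeasible. To bound $\operatorname{ind}(X)$ from below, it suffices to show that each valid inequality cuts off few of them.

## 3 EXACT LINEARIZATIONS

### 3.1 Short chains

For $p=1$, the Section Failure inequality $L_1(x)\ge f(W)$ is a linearization. A hiding set argument, in the sense of [12], shows that two VNFs already require exponential size.

**Proposition 3.1.** *Let $p\ge2$ and $n=8d$, with $d$ a positive integer. There are availabilities in $[0.9,0.99]$ and a requirement $B$ for which $\operatorname{ind}(X)\ge 2^{n(p-1)/8}/(128p)$.*

*Proof.* Let $N=4^d$. For each $t=0,\dots,2d-1$, take a light pair of nodes with $w_v=\ln10$ and a heavy pair with $w_v=\ln10+2^t/(4N)$. To a vector $m\in\{0,\dots,N-1\}^p$ we associate the following assignment. Section $i$ uses the $t$-th heavy pair if the binary digit of $m_i$ of weight $2^t$ is 1, and the $t$-th light pair otherwise. Then $L_i=4d\ln10+m_i/(2N)\in J_{4d}$.

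Let $\Omega$ consist of the $2^{d(p-1)}N$ such assignments in which $m_1,\dots,m_{p-1}$ are multiples of $2^d$. Remark 1 with $M=64N$ gives $W$ and a set $H$ with $|H|\ge2^{d(p-1)}/(128p)$.

Let $x,x'\in H$ be distinct. Changing only $m_p$ changes $F$ by at least $\rho/(4N)>\theta$. Hence $|L_i(x)-L_i(x')|\ge2^d/(2N)$ for some $i<p$.

Build assignments $y,y'$ as follows. Wherever the digits of $x$ and $x'$ agree, both use the common pair. Wherever they differ, $y$ uses the first node of each of the two pairs and $y'$ uses the second. Then $y+y'=x+x'$, and in every section both $L_i(y)$ and $L_i(y')$ equal the mean of $L_i(x)$ and $L_i(x')$. By (2),

$$F(y)=F(y')\le\frac{F(x)+F(x')}{2}-\frac{\rho}{16}\Big(\frac{2^d}{2N}\Big)^2\le W.$$

Thus $y,y'\in X$, and no valid inequality cuts off both $x$ and $x'$. It follows that $\operatorname{ind}(X)\ge|H|$. □

### 3.2 Long chains

The previous proof balances an exchange inside each section by duplicating nodes, which loses a constant factor in the exponent. We next balance the exchange across sections instead.

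Let $n\ge2$ and $2\le p\le4^n$. Consider the availabilities $0.91,\ 0.901,\ 0.9001,\dots$, that is,

$$a_v=0.9+10^{-v-1}\qquad\forall v\in V.\tag{3}$$

Then $w_v=\ln10+z_v$ with $z_v=-\ln(1-10^{-v})$. Since $z_{v+1}\le z_v/10$,

$$z_v\ge10^{-v},\qquad\sum_{u>v}z_u\le z_v/9,\qquad\sum_{u\in V}z_u<1/8.\tag{4}$$

Let $h=\lfloor n/2\rfloor$, and let $\Omega$ be the set of assignments with exactly $h$ nodes in each section. For $x\in\Omega$ we have $L_i(x)=h\ln10+\sum_uz_ux_{ui}\in J_h$. Remark 1 with $M=2\cdot100^n$ gives $W$ and $H$ such that

$$\theta=\frac{\rho}{2\cdot100^n},\qquad |H|\ge\frac{2^{np}}{4p\,100^n(n+1)^p}.\tag{5}$$

We take $B=e^{-W}$.

A family of binary vectors *shatters* a set $S$ of coordinates if every binary pattern on $S$ occurs in some member. Let $E$ be a totally ordered finite set and $\mathcal C\subseteq\{0,1\}^E$. We say that $S\subseteq E$ is *tail-shattered* by $\mathcal C$ if $\mathcal C\ne\emptyset$ and, for every $e\in E$, the set $\{e'\in S:e'\ge e\}$ is shattered by a subfamily of $\mathcal C$ whose members agree on all coordinates before $e$.

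The following claim is a form of the order-shattering theorem of Anstee, Rónyai and Sali [1]. We include its short proof.

**Claim 1.** *At least $|\mathcal C|$ sets are tail-shattered by $\mathcal C$.*

*Proof.* We use induction on $|E|$, the case $E=\emptyset$ being clear. Split $\mathcal C$ according to its first coordinate $e_1$ and delete that coordinate. Let $\mathcal S_0$ and $\mathcal S_1$ be the collections of sets tail-shattered by the two parts. Every set in $\mathcal S_0\cup\mathcal S_1$ is tail-shattered by $\mathcal C$, and so is $S\cup\{e_1\}$ for every $S\in\mathcal S_0\cap\mathcal S_1$. This gives $|\mathcal S_0|+|\mathcal S_1|\ge|\mathcal C|$ distinct sets. □

Order $E=V\times I$ lexicographically, with the node index first. Fix an inequality $c^\top x\ge c_0$ valid for $X$, and let $\mathcal C$ be the set of points of $H$ that violate it. Let $S$ be tail-shattered by $\mathcal C$. For each node $v$, define

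$$R_v=\{i:(v,i)\in S\},\qquad T_v=\{(u,i)\in S: u>v,\ i\in R_v\}.$$

The next claim is the main step. If $T_v$ is large, it supports a move whose first-order effect on $F$ almost vanishes. The coordinates of node $v$ can then be chosen so that the curvature of $f$ favors this move, in either direction.

**Claim 2.** *For every node $v$, we have $|T_v|\le9n+|R_v|\log(n+1)$.*

*Proof.* Suppose that the bound fails for $v$. In particular, $v<n$. Let $\mathcal C'\subseteq\mathcal C$ be a subfamily that agrees on all nodes $u<v$ and shatters $\{(u,i)\in S:u\ge v\}$. For $i\in R_v$, the number

$$t_i=h\ln10+\sum_{u<v}z_ux_{ui}+z_v/2$$

lies in $J_h$ and is the same for all $x\in\mathcal C'$.

For each $U\subseteq T_v$, record its number of elements in each section of $R_v$, together with the value

$$\Phi(U)=\sum_{(u,i)\in U}f'(t_i)z_u.$$

By (2) and (4), $\Phi(U)\in[-p\rho/4,0]$. This range is covered by at most $p\,100^n\le2^{9n}$ intervals of length $\theta$. Since $2^{|T_v|}>2^{9n}(n+1)^{|R_v|}$, two distinct subsets have the same counts and values of $\Phi$ within $\theta$ of each other.

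Let $\sigma\in\{0,\pm1\}^E$ be the difference of their incidence vectors, and let $\Delta_i=\sum_uz_u\sigma_{ui}$. Then

$$\sum_u\sigma_{ui}=0\quad\forall i\in I,\qquad\Big|\sum_{i\in R_v}f'(t_i)\Delta_i\Big|\le\theta.\tag{6}$$

As $\sigma\ne0$, it follows from (4) that $|\Delta_i|\ge\frac89\,10^{-n}$ for some $i\in R_v$.

By shattering, there is $x\in\mathcal C'$ such that

- $x_{ui}=0$ wherever $\sigma_{ui}=1$, and $x_{ui}=1$ wherever $\sigma_{ui}=-1$;
- for each $i\in R_v$, $x_{vi}=0$ if $\Delta_i>0$, and $x_{vi}=1$ otherwise.

The first property and (6) give $x+\sigma\in\Omega$ and $L_i(x+\sigma)=L_i(x)+\Delta_i$.

The move $\sigma$ only affects nodes $u>v$. If $\Delta_i>0$, the second property and (4) therefore show that $L_i(x)$ and $L_i(x+\sigma)$ are both at most $t_i-z_v/3$. If $\Delta_i<0$, both are at least $t_i+z_v/3$. In either case, the mean value theorem and $f''\ge\rho/2$ yield

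$$f(L_i(x+\sigma))-f(L_i(x))\le f'(t_i)\Delta_i-\frac{\rho z_v}{6}|\Delta_i|.$$

Summing over $i\in R_v$, and using $F(x)\le W+\theta$ and (6), we obtain

$$F(x+\sigma)\le W+2\theta-\frac\rho6\cdot10^{1-n}\cdot\frac89\,10^{-n}=W+2\theta-\frac{80}{27}\theta<W.$$

Thus $x+\sigma$ satisfies the inequality $c^\top x\ge c_0$ while $x$ violates it, so $c^\top\sigma>0$.

The vector $-\sigma$ also satisfies (6). Repeating the argument with the corresponding member of $\mathcal C'$ gives $c^\top\sigma<0$, a contradiction. □

**Proposition 3.2.** *Let $n\ge2$ and $2\le p\le4^n$. For the availabilities (3), there is a requirement $B=e^{-W}$ with $0<W<2p\,10^{-\lfloor n/2\rfloor}$ such that*

$$\log\operatorname{ind}(X)\ge np-O\big(n\sqrt p\,\log p+p\log^2n\big).\tag{7}$$

*Proof.* Keep the notation above. Let $s=|S|$, and let $s_i$ be the number of elements of $S$ in section $i$. Since $\sum_v|R_v|=s$, Claim 2 gives

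$$\frac{s^2}{2p}-\frac s2\le\sum_{i\in I}\binom{s_i}{2}=\sum_{v\in V}|T_v|\le9n^2+s\log(n+1).$$

Hence $s\le\delta np$, where

$$\delta=\delta_1+\delta_2,\qquad\delta_1=\frac{1+2\log(n+1)}{n},\qquad\delta_2=\frac5{\sqrt p}.$$

If $\delta>1$, then (7) holds trivially for a suitable absolute constant. Otherwise $E$ has at most $(e/\delta)^{\delta np}$ subsets of size at most $\delta np$. By Claim 1, every nonempty $\mathcal C$ then satisfies

$$\log|\mathcal C|\le np\Big(\delta_1\log\frac e{\delta_1}+\delta_2\log\frac e{\delta_2}\Big)=O\big(p\log^2n+n\sqrt p\,\log p\big).$$

This holds for every valid inequality. Since a linearization must cut off all of $H$, the result follows from (5). □

The requirement can also be prescribed in advance, for instance as $0.99999$.

**Theorem 3.3.** *Fix $B\in[0.99,1)$. For all sufficiently large $n$ and all $3\le p\le2^n$, there are availabilities in $[0.9,0.99]$ for which (7) holds, with a constant depending on $B$. On these instances,*

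$$\operatorname{ind}(X)=2^{(1-o(1))np}\qquad\text{as }n,p\to\infty.$$

*Proof.* Let $m=\lfloor\log_{10}(1/(1-B))\rfloor\ge2$. Then $[(1-B)/2,\,1-B]\subseteq[100^{-m},10^{-m}]$.

Apply Proposition 3.2 with $n-m$ nodes and $p-1$ sections, obtaining a requirement $B'$ and a feasible set $X'$. Since $p\le2^n$, we have $B'\to1$ as $n\to\infty$. For large $n$, the number $1-B/B'$ thus lies in $[(1-B)/2,\,1-B]$. We can therefore add $m$ nodes, with a common availability in $[0.9,0.99]$, whose parallel composition has availability exactly $B/B'$.

Add one section. In any linearization of the resulting instance, fix the variables so that the new section uses exactly the new nodes and no other section uses them. This leaves a linearization of $X'$, so $\operatorname{ind}(X)\ge\operatorname{ind}(X')$. The loss of at most $n+mp$ in the exponent is absorbed in (7). The upper bound is given by (1). □

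## 4 AUXILIARY VARIABLES

Separable convex constraints are often shortened by introducing continuous variables for partial sums [9]. We next show that this device is asymptotically optimal here. A *linearization with $r$ auxiliary variables* is a system $Cx+Dt\ge d$ such that $X$ is the set of binary $x$ for which it has a solution $t\in\mathbb R^r$.

**Proposition 4.1.** *Every linearization with $r$ auxiliary variables has size at least $\operatorname{ind}(X)^{1/(r+1)}$. If $r<p$, there is one of size at most $p+(r+1)2^{n\lceil p/(r+1)\rceil}$.*

*Proof.* Both arguments are standard. Suppose that the system has $m$ rows. By Farkas' lemma, its projection on $x$ is described by one inequality for each extreme ray of the cone $\{\lambda\ge0:\lambda^\top D=0\}$. Such a ray is determined by its support, which has at most $r+1$ elements. Hence $\operatorname{ind}(X)\le m^{r+1}$.

For the upper bound, partition $I$ into groups $I_0,\dots,I_r$ of size at most $\lceil p/(r+1)\rceil$, and let $t_0$ stand for $W-t_1-\dots-t_r$. Impose $\sum_vx_{vi}\ge1$ for each $i$. For each group $I_j$ and each assignment $\bar x$ of nonempty node sets to its sections, impose

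$$\sum_{i\in I_j}\Big(f(L_i(\bar x))+f'(L_i(\bar x))\big(L_i(x)-L_i(\bar x)\big)\Big)\le t_j.$$

By convexity, for binary $x$ with no empty section, these inequalities are together equivalent to $\sum_{i\in I_j}f(L_i(x))\le t_j$ for all $j$. A suitable $t$ exists exactly when $F(x)\le W$. □

On the instances of Theorem 3.3, with $n,p\to\infty$ and $r=o(p)$, the minimum size is therefore $2^{(1+o(1))np/(r+1)}$. On the same instances, polynomial size requires $\Omega(np/\log(np))$ continuous auxiliary variables.

## 5 APPROXIMATE LINEARIZATIONS

The unfeasible assignments of Section 3 miss the requirement only slightly, so one may hope that some tolerance removes the difficulty. For $\alpha\ge1$, an *$\alpha$-linearization* is a system of inequalities in $x$, valid for $X$, whose binary solutions all satisfy $A(x)\ge B^\alpha$, that is, $F(x)\le\alpha W$. When $\alpha(1-B)$ is small, this allows about $\alpha$ times the agreed downtime. The $p$ Section Failure inequalities $L_i(x)\ge f(W)$ form a $p$-linearization.

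### 5.1 Lower bound

**Proposition 5.1.** *Let $B\in[0.9,1)$ and $\alpha\ge1$. Let $k=\lfloor p/(e\alpha)\rfloor-2$ and $\ell=\lceil\log_{10}(p/(1-B))\rceil$, and suppose that $k\ge1$ and $n\ge8\ell$. There is a common node availability in $[0.9,0.99]$ for which every $\alpha$-linearization has size at least*

$$\tfrac12\big(e^{-1}+e^{-n/(4\ell)}\big)^{-k}.$$

*Proof.* Let $\beta=1-B^{1/(k+1)}$, so that $(1-B)/p\le\beta\le0.1$. Put $j=\lfloor\log_{10}(1/\beta)\rfloor$ and $q=\beta^{1/j}$. Then $1\le j\le\ell$ and $q\in[0.01,0.1]$. Give every node availability $1-q$.

An assignment with $j$ nodes in each of $k$ sections and $j+\ell$ nodes in each other section is feasible, since its availability is at least

$$(1-\beta)^k(1-pq^\ell\beta)\ge(1-\beta)^{k+1}=B.$$

Fix a set $V_0$ of $j$ nodes. For $T\subseteq I$, let $x^T$ use $V_0$ in the sections of $T$ and all of $V$ in the others. Choose $T$ by including each section independently with probability $1/e$. A binomial variable is at least the integer part of its mean with probability at least $1/2$ [11]. With that probability, $|T|\ge\lfloor p/e\rfloor>\alpha(k+1)$, and then $A(x^T)<B^\alpha$. An $\alpha$-linearization must therefore cut off $x^T$ with probability at least $1/2$.

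Consider one valid inequality $c^\top x\ge c_0$. We may assume $c\ge0$. Indeed, substituting 1 for a variable with a negative coefficient preserves validity, and every binary point that was cut off remains so.

Let $g_i=\sum_{v\notin V_0}c_{vi}$, and number the sections so that $g_1\ge\dots\ge g_p$. Consider the feasible assignment that uses $V_0$ everywhere and adds, in each section $i>k$, the $\ell$ other nodes with smallest coefficients. Comparing with it, we see that $x^T$ can be cut off only if

$$\sum_{i\notin T}g_i<\frac{\ell}{n-j}\sum_{i>k}g_i.\tag{8}$$

If $g_k=0$, this never happens. Otherwise, scale so that $g_k=1$. Let $\lambda=n/(4\ell)\ge2$, and note that $\lambda\ell/(n-j)\le1/2$. By the exponential Markov inequality, (8) has probability at most

$$\exp\Big(\frac12\sum_{i>k}g_i\Big)\prod_{i\in I}\Big(e^{-1}+(1-e^{-1})e^{-\lambda g_i}\Big).$$

For $i\le k$, the factor in the product is at most $e^{-1}+e^{-\lambda}$. For $i>k$ we have $g_i\in[0,1]$, so by convexity it is at most

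$$1-(1-e^{-1})(1-e^{-2})g_i\le e^{-g_i/2}.$$

Each valid inequality thus cuts off $x^T$ with probability at most $(e^{-1}+e^{-\lambda})^k$. A union bound concludes the proof. □

In particular, when $n\ge8\ell$, systems of size $p^{O(1)}$ can only guarantee $\alpha=\Omega(p/\log p)$ in the worst case. This is within a logarithmic factor of what the Section Failure inequalities already achieve.

### 5.2 Valid inequalities

To match the lower bound, consider the *Aggregated Section Failure* inequalities

$$\sum_{i\in Q}L_i(x)\ge|Q|\,f\big(W/|Q|\big)\qquad\forall\, \emptyset\ne Q\subseteq I.\tag{9}$$

They are valid because, by Jensen's inequality, every $x\in X$ satisfies $f\big(\frac1{|Q|}\sum_{i\in Q}L_i(x)\big)\le W/|Q|$.

On identical nodes, (9) is a lower bound on $\sum_{i\in Q}\sum_vx_{vi}$. The Chain Cover inequality of [4] bounds the same sum by the least number of replicas with which $|Q|$ sections can reach availability $B$. It therefore implies (9) in this case.

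**Proposition 5.2.** *Let $p\to\infty$ with $\alpha/\log p\to\infty$ and $p/(\alpha\log p)\to\infty$. There is a family of at most $\exp((1/e+o(1))p/\alpha)$ subsets of $I$ whose inequalities (9) form an $\alpha$-linearization, for every node set, all node availabilities and every $B\in[0.9,1)$.*

*Proof.* Let $b=p/\alpha$ and fix $\varepsilon\in(0,0.01)$. All $o(\cdot)$ terms below are uniform for fixed $\varepsilon$.

We include all singletons in the family. Let $x$ satisfy their inequalities and have $F(x)>\alpha W$. The numbers $y_i=f(L_i(x))/W$ then lie in $(0,1]$ and sum to more than $\alpha$. We show that, for some $k$, the point $x$ violates (9) for a fraction at least $\exp(-(1+O(\varepsilon))b/e)$ of the $k$-subsets of $I$. Let $N_k=|\{i:y_i>1/k\}|$.

*Case 1: $N_k\ge k+pe^{-b/(ek)}$ for some $k$.* Every $k$-subset of these $N_k$ sections gives a violated inequality, because each of them has $L_i(x)<f(W/k)$. The fraction of such subsets is at least $((N_k-k)/p)^k\ge e^{-b/e}$.

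*Case 2: there is no such $k$.* Since $e^{-u}\le u^{-2}$ for $u>0$, we have $N_k\le k+e^2pk^2/b^2$ for all $k$. Let $K$ be the power of two in $[\varepsilon b,2\varepsilon b)$. For large $p$,

$$\sum_{i:\,y_i>1/K}y_i\le\sum_{k=2,4,8,\dots,K}\frac{2N_k}{k}\le2\log p+8e^2\varepsilon\alpha\le60\varepsilon\alpha.$$

Discard these sections, and round each remaining $y_i$ down to a multiple of $\varepsilon/b$. The rounding reduces the sum by at most $\varepsilon\alpha$. For $1\le j\le\varepsilon^{-2}$, let class $j$ consist of the $p_j$ sections with rounded value $j\varepsilon/b$. Discarding the classes with $p_j<\varepsilon^4p$ loses at most another $\varepsilon\alpha$. Over the remaining classes, put

$$\mu=\sum_j\frac{j\varepsilon p_j}{p},\qquad\nu_j=\frac{j\varepsilon p_j}{\mu p},\qquad D=\sum_j\nu_j\ln\frac{j\varepsilon}{\mu}.$$

Then $1-62\varepsilon\le\mu\le1/\varepsilon$ and $\sum_j\nu_j=1$, while $|D|$ is bounded in terms of $\varepsilon$. Let

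$$\kappa=(1+\varepsilon)\,b\,e^{-D}/\mu,\qquad k_j=\lceil\kappa\nu_j\rceil,\qquad k=\sum_jk_j.$$

Thus $k=(1+o(1))\kappa$ is of order $b=o(p)$, and $k_j/k=\nu_j+o(1)$.

Let $Q$ consist of $k_j$ sections from each class $j$. We have $W\le1$, and $\ln(1/u)\le f(u)\le\ln(1/u)+u$ for all $u>0$. Hence, for large $p$,

$$\frac1k\sum_{i\in Q}L_i(x)\le\sum_j\frac{k_j}{k}f\Big(\frac{Wj\varepsilon}{b}\Big)\le\ln\frac{b}{W\mu}-D+o(1)=\ln\frac{k}{(1+\varepsilon)W}+o(1)<f(W/k).$$

So $x$ violates the inequality of $Q$. By Stirling's formula, the fraction of $k$-subsets of this form is

$$\frac{\prod_j\binom{p_j}{k_j}}{\binom pk}\ge\frac{k!}{\prod_jk_j!}\prod_j\Big(\frac{p_j-k_j}{p}\Big)^{k_j}=\exp\big(-\kappa D-o(b)\big).$$

Since $De^{-D}\le1/e$, we have $\kappa D\le(1+\varepsilon)b/(e\mu)$, as required.

In both cases we have found a collection of violated $k$-subsets whose density is at least a common value $\pi=\exp(-(1+O(\varepsilon))b/e)$. The collection is determined by $k$ and a subset of $I$ in Case 1, and by the classes in Case 2. Over all instances and all $x$, at most $p2^p+(1+\varepsilon^{-2})^p$ collections can thus occur.

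For each $k\le p$, draw $\lceil p^2/\pi\rceil$ independent uniform $k$-subsets. A given collection is missed with probability at most $e^{-p^2}$, so for large $p$ some outcome meets them all. Together with the singletons, it gives an $\alpha$-linearization. As $\log p=o(b)$, its size is at most $\exp((1+O(\varepsilon))b/e)$. Since $\varepsilon$ is arbitrary, the result follows. □

**Theorem 5.3.** *Let $p\to\infty$ and $B=B(p)\in[0.9,1)$, and suppose that*

$$\frac{\alpha}{\log p}\to\infty,\qquad\frac{p}{\alpha\log p}\to\infty,\qquad\frac{n}{\log(p/(1-B))}\to\infty.$$

*In the worst case over node availabilities, the minimum size of an $\alpha$-linearization is*

$$\exp\Big(\big(\tfrac1e+o(1)\big)\frac p\alpha\Big).$$

*The same holds over feasible instances with identical nodes of availability in $[0.9,0.99]$, where Chain Cover inequalities alone attain the bound.*

*Proof.* Under these assumptions, Proposition 5.1 applies with $k=(1+o(1))p/(e\alpha)$ and $n/\ell\to\infty$, which gives the lower bound. Proposition 5.2 gives the upper bound. On identical nodes, each of its inequalities can be replaced by the corresponding Chain Cover inequality. □

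## 6 FINAL REMARKS AND NEXT STEPS

We have shown that two ingredients of [4] have optimal worst-case exponents in the stated ranges: inequalities (1) among exact linearizations, and a subfamily of the Chain Cover inequalities among approximate linearizations on identical nodes.

These results are asymptotic and concern formulations written independently of the placement costs. They do not bound the number of cuts that a branch-and-cut algorithm generates for one cost vector, and they do not cover integer auxiliary variables. For a fixed chain length $p\ge2$, Proposition 3.1 shows that the worst-case exponent is linear in $n$, but its leading constant remains open, even for $p=2$.
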